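# Optimal complexity of penalty dynamics for constrained variational inequalities under Hölder error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many operator evaluations are needed to approximate the least-norm solution of a monotone inclusion posed over the zeros of another operator and, more generally, of a hierarchy of $m$ such problems. We assume Lipschitz forward operators, a constraint qualification, and a local Hölder error bound of order $\rho_j$ at each level $j$, with known orders and constants. Let $\pi_j=\rho_j\cdots\rho_m$. One multirate Tikhonov–penalty scheme reaches root mean square distance $\delta$ with $O(\delta^{-\alpha_j})$ calls to the $j$-th operator, for all $j$ at once (logarithmically many if $\alpha_j=0$). Here $\alpha_j=\pi_j-1$ for a gradient, $2\pi_j-2$ for a monotone operator, and $4\pi_j-2$ under noise of bounded variance. In infinite dimension, and for a sufficiently large constant in the assumptions, this count is optimal among all randomized methods at every level with $\rho_j\ge2$. For a constrained variational inequality with two linear error bounds, the optimal numbers of penalty evaluations are thus of order $\delta^{-3}$, $\delta^{-6}$ and $\delta^{-14}$.

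**Keywords:** constrained variational inequalities, penalty dynamics, Tikhonov regularization, error bounds, oracle complexity

**MSC:** 47H05, 49J40, 68Q25, 90C25

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space. We write $\mathsf N_C$ and $\Pi_C$ for the normal cone and the projector of a closed convex set $C$.

**Problem 1.** The data are

- a maximally monotone operator $\mathsf A:\mathcal H\to2^{\mathcal H}$;
- monotone Lipschitz operators $\mathsf B_1,\dots,\mathsf B_m:\mathcal H\to\mathcal H$.

Starting from $\mathcal C_0=\mathcal H$, define
$$
\Phi_j=\mathsf B_j+\mathsf N_{\mathcal C_{j-1}}\ \ (j<m),\qquad \Phi_m=\mathsf A+\mathsf B_m+\mathsf N_{\mathcal C_{m-1}},\qquad \mathcal C_j=\operatorname{zer}\Phi_j .
$$
Assuming $\mathcal C_m\neq\emptyset$, find its least-norm element $z^*$.

**Example 1 (Constrained variational inequalities).** For $m=2$, $\mathsf B_1=\mathsf B$ and $\mathsf B_2=\mathsf D$, the point $z^*$ is the least-norm solution of
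$$
0\in\mathsf A(x)+\mathsf D(x)+\mathsf N_{\operatorname{zer}\mathsf B}(x).\tag{P}
$$

**Example 2 (Hierarchical minimization).** If $\mathsf A=0$ and $\mathsf B_j=\nabla f_j$ with $f_j$ convex, then $\mathcal C_j=\operatorname{argmin}_{\mathcal C_{j-1}}f_j$. This is the setting of Cabot [4].

Peypouquet, Qu and Staudigl [1] approach (P) by splitting dynamics for $\mathsf A+\mathsf D+\varepsilon(t)\operatorname{Id}+\beta(t)\mathsf B$, with $\mathsf B$ cocoercive. Their convergence to $z^*$ rests on a gap condition that error bounds help to verify, and it carries no rate. They name acceleration by inertia and stochastic data as open directions. This leaves a basic question: what does it cost to compute $z^*$, and can anything do better than combining a penalty with a Tikhonov term?

### Our approach

We answer this question under Assumption 1 below. Its main part is a local error bound of order $\rho_j\ge1$ at each level,
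$$
\operatorname{dist}(x,\mathcal C_j)^{\rho_j-1}\le M\operatorname{dist}(0,\Phi_j(x))\qquad(x\notin\mathcal C_j).
$$
The value $\rho_j=2$ is the usual linear error bound.

For the upper bounds, we select a path of regularized solutions and follow it with a scheme in which each operator runs on its own clock. For the lower bounds, we build constraints that reveal at most one new coordinate of the solution per evaluation. A chain of slack variables then amplifies the missing information at each level, while preserving all the error bounds.

### Contributions and related literature

Put $\pi_j=\rho_j\cdots\rho_m$ and
$$
\alpha_j=\begin{cases}\pi_j-1&\text{(G): }\mathsf B_j\text{ is the gradient of a convex function, evaluated exactly},\\ 2\pi_j-2&\text{(M): }\mathsf B_j\text{ is monotone, evaluated exactly},\\ 4\pi_j-2&\text{(N): }\mathsf B_j\text{ is evaluated with noise of bounded variance}.\end{cases}\tag{1}
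$$
Different levels may have different types. Under Assumption 1, we prove the following.

1. A single scheme, which uses $\rho$ and $M$, reaches accuracy $\delta$ with $O(\delta^{-\alpha_j})$ calls to $\mathsf B_j$ for every $j$, or $O(\log(1/\delta))$ calls if $\alpha_j=0$ (Theorem 3).
2. Suppose that $\mathcal H$ is separable and infinite-dimensional, $M\ge5^{\max_i\rho_i}$ and $\rho_j\ge2$. Then every randomized method needs $\Omega(\delta^{-\alpha_j})$ calls to $\mathsf B_j$, even if it knows all the other data. For exact oracles, a single instance enforces the corresponding rate at all times, up to a logarithmic factor (Theorem 5).
3. If $\rho_1\ge2$, the forward-backward-forward system of [1] with staircase parameters attains the exponent $2\pi_1-2$ (Proposition 4).

For (P) with $\rho_1=\rho_2=2$ and $M\ge25$, the optimal orders in infinite dimension are:

| | gradient | monotone or cocoercive | noisy |
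|---|---|---|---|
| calls to $\mathsf B$ | $\delta^{-3}$ | $\delta^{-6}$ | $\delta^{-14}$ |
| calls to $\mathsf D$ | $\delta^{-1}$ | $\delta^{-2}$ | $\delta^{-6}$ |

The penalty framework comes from [2, 3, 4]. The sequel [5] to [1] adds inertia and proves asymptotic convergence to $z^*$. Convergence for three or more levels of minimization is studied in [4, 6]. For two levels, [7, 8, 9] give rates for values, gaps or residuals, together with weak convergence to some solution. Rates in norm for Halpern iterations under Hölder error bounds, a one-level problem, appear in [10]. Lower bounds for bilevel minimization without error bounds are proved in [11]. We know of no earlier matching bounds for the distance to $z^*$ when $m\ge2$.

Several ideas have precedents. The compounding of Hölder exponents is familiar from Sturm's error bound [12]. Our update rules adapt those of Tseng [13] and Nesterov [14]. Separate evaluation counts for the terms of a sum are the subject of sliding methods [15, 16, 17], of which we give a non-recursive version. Hiding coordinates along a chain goes back to Nemirovski and Yudin [18], and our gradient chain is related to those of Woodworth and Srebro [19].

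### Organization of the paper

Section 2 states the assumptions and estimates the central path. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 draws consequences.

## 2 Preliminaries

We use the following standard results [20].

**Fact 1.** A continuous monotone map on $\mathcal H$ is maximally monotone. The sum of maximally monotone operators $T_1,T_2$ is maximally monotone if $0\in\operatorname{int}(\operatorname{dom}T_1-\operatorname{dom}T_2)$. The zero set of a maximally monotone operator is closed and convex, and is a singleton under strong monotonicity.

**Fact 2.** An $L$-Lipschitz gradient $F$ of a convex function is $1/L$-cocoercive, that is, $\langle Fx-Fy,x-y\rangle\ge\frac1L\|Fx-Fy\|^2$.

We also use the identity
$$
2\langle z'-z,p-x\rangle=\|z'-x\|^2-\|z-x\|^2+\|p-z\|^2-\|p-z'\|^2.\tag{2}
$$

### 2.1 The problem class

Fix $\rho=(\rho_1,\dots,\rho_m)\in[1,\infty)^m$ and $M\ge1$. Let $U$ be the closed unit ball around $z^*$.

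**Assumption 1.**

(i) Each $\mathsf B_j$ is $M$-Lipschitz, $\|\mathsf B_j(z^*)\|\le M$, and $\|z^*\|\le M$.

(ii) $0\in\operatorname{int}(\operatorname{dom}\mathsf A-\mathcal C_{m-1})$. Moreover, $\|v\|\le M(1+\|a+v\|)$ whenever $x\in U$, $a\in\mathsf A(x)$, and $\langle v,c-x\rangle\le0$ for all $c\in\mathcal C_{m-1}$.

(iii) $\operatorname{dist}(x,\mathcal C_j)^{\rho_j-1}\le M\|v\|$ whenever $x\in U\setminus\mathcal C_j$ and $v\in\Phi_j(x)$.

By Fact 1 and the interiority condition, every $\Phi_j$ is maximally monotone, so $z^*$ is well defined. For type (N), a call at $y$ returns a random vector whose conditional mean given the past is $\mathsf B_j(y)$, and whose conditional variance is at most $M^2$.

**Remark 1.** Condition (ii) is automatic for $\mathsf A=0$. In general, its second part only names a constant. Indeed, given $h\in\mathcal H$, write $th=c-y$ with $t>0$, $c\in\mathcal C_{m-1}$, $y\in\operatorname{dom}\mathsf A$, and take $b\in\mathsf A(y)$. Then
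$$
t\langle v,h\rangle\le\langle v,x-y\rangle\le\langle a+v-b,x-y\rangle .
$$
So the vectors $v/(1+\|a+v\|)$ form a weakly bounded set, which is therefore bounded.

**Remark 2.** Since $\|\mathsf B_1(x)\|\le M\operatorname{dist}(x,\mathcal C_1)$, condition (iii) forces $\rho_1\ge2$ unless $z^*\in\operatorname{int}\mathcal C_1$.

### 2.2 A quantitative central path

Set $\pi_{m+1}=1$, $K=3mM^2$, $\kappa=3M^2K$ and $R=m\kappa^{m/2}$. For $0<\delta\le1/R$, define
$$
\beta_j=\kappa^{m+1-j}\delta^{-2(\pi_j-1)}\quad(1\le j\le m+1),\qquad \gamma_j=\delta^{2\pi_{j+1}}\quad(1\le j\le m).
$$
Then $\beta_1\ge\dots\ge\beta_{m+1}=1$, and
$$
\beta_{j+1}/\beta_j=\gamma_j^{\rho_j-1}/\kappa,\qquad \beta_{j+1}\gamma_j=\kappa^{m-j}\delta^2.\tag{3}
$$
Let $\bar x(\delta)$ be the unique solution of
$$
0\in x+\beta_m\mathsf A(x)+\sum_{j=1}^m\beta_j\mathsf B_j(x).\tag{4}
$$
For $m=2$, this is the point of the central funnel of [1] with $\varepsilon=1/\beta_2$ and $\beta=\beta_1/\beta_2$.

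**Proposition 1.** *Under Assumption 1, $\|\bar x(\delta)-z^*\|\le R\delta$ for $0<\delta\le1/R$.*

*Proof.* Put $\mathsf B_{m+1}=\operatorname{Id}$ and $V_k=\sum_{j>k}\beta_j\mathsf B_j$, which is $1$-strongly monotone. Let $\mathsf A_k=\beta_m\mathsf A$ for $k<m$, and $\mathsf A_m=0$. By Fact 1, $\mathsf A_k+V_k+\mathsf N_{\mathcal C_k}$ has a unique zero $y_k$ for $0\le k\le m$. We have $y_0=\bar x(\delta)$ and $y_m=z^*$.

Let $k\ge1$, $x\in U$, $a\in\mathsf A_k(x)$, and suppose that $\langle v,c-x\rangle\le0$ for all $c\in\mathcal C_k$. Then $\|v\|\le M\beta_{k+1}+M\|a+v\|$. This is trivial for $k=m$. For $k<m$, it follows from Assumption 1(ii) applied to $a/\beta_m$ and $v/\beta_m$. Since $\|V_k(x)\|\le2mM\beta_{k+1}$, we obtain
$$
\|v\|\le K\beta_{k+1}+M\|a+V_k(x)+v\|.\tag{5}
$$

Put $r=\kappa^{m/2}\delta\le1/m$. We prove $\|y_{k-1}-y_k\|\le r$ for $k=m,\dots,1$, which gives the claim. By induction, the ball of radius $r$ around $y_k$ lies in $U$. Choose $\zeta\in\mathsf N_{\mathcal C_k}(y_k)$ with $-\zeta\in(\mathsf A_k+V_k)(y_k)$. By (5), $\|\zeta\|\le K\beta_{k+1}$.

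For $\nu\ge0$, let $x_\nu$ be the unique point such that
$$
v+a+V_k(x_\nu)+\nu(x_\nu-y_k)=0\quad\text{for some }v\in\beta_k\Phi_k(x_\nu),\ a\in\mathsf A_k(x_\nu).
$$
Then $x_0=y_{k-1}$, and $\nu\mapsto x_\nu$ is continuous by strong monotonicity. Monotonicity of $\Phi_k$ gives $\langle v,c-x_\nu\rangle\le0$ for $c\in\mathcal C_k$. Pairing the equation with $x_\nu-y_k$ therefore yields
$$
(1+\nu)\|x_\nu-y_k\|^2\le\langle\zeta,x_\nu-y_k\rangle\le K\beta_{k+1}\operatorname{dist}(x_\nu,\mathcal C_k).\tag{6}
$$
In particular $\nu\|x_\nu-y_k\|\le K\beta_{k+1}$, so $x_\nu\to y_k$ as $\nu\to\infty$.

Suppose that $\|x_0-y_k\|>r$, and choose $\nu$ with $\|x_\nu-y_k\|=r$. Then $x_\nu\in U$, and $x_\nu\notin\mathcal C_k$ by (6). From (5), $\|v\|\le2MK\beta_{k+1}$. Assumption 1(iii) and (3) give
$$
\operatorname{dist}(x_\nu,\mathcal C_k)^{\rho_k-1}\le2M^2K\beta_{k+1}/\beta_k=\tfrac23\gamma_k^{\rho_k-1}.
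$$
This is impossible if $\rho_k=1$. Otherwise $\operatorname{dist}(x_\nu,\mathcal C_k)\le\gamma_k$, and (6) gives $r^2\le K\kappa^{m-k}\delta^2<r^2$, a contradiction. ∎

## 3 Penalty dynamics with optimal evaluation counts

### 3.1 A multirate splitting scheme

We first describe one *phase*, with a fixed $\delta\le1/R$ and an input point $x^{\rm in}$. The phase runs on the time interval $[0,1)$, and its state solves
$$
0\in x(t)+\beta_m\mathsf A(x(t))+\sum_{j=1}^mg_j(t).\tag{7}
$$
The signal $g_j$ replaces $\beta_j\mathsf B_j(x(t))$ and has its own grid $0=t_0<\dots<t_n=1$. To define it, drop the index $j$ and write $F=\beta_j\mathsf B_j$ and $L=M\beta_j\ge1$. Let $I_i=[t_{i-1},t_i)$ have length $h_i$, and let $p_i$ be the mean of $x(\cdot)$ over $I_i$.

**Rule for types (M) and (N).** Let $\eta=2L$ for (M) and $\eta=2L^2/\delta^2$ for (N). Take $n=\lceil8m\eta\rceil$, $t_i=i/n$ and $z_1=x^{\rm in}$. Write $\hat F$ for the oracle value of $F$, and set
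$$
g(t)=\hat F(z_i)+\eta(x(t)-z_i)\quad(t\in I_i),\qquad z_{i+1}=p_i-\eta^{-1}\big(\hat F(p_i)-\hat F(z_i)\big).
$$
Both occurrences of $\hat F(z_i)$ denote the same call.

**Rule for type (G).** Take $n=\lceil\sqrt{32mL}\,\rceil$, $t_i=(i/n)^2$, $\eta=4L/n^2$ and $p_0=\bar p_0=x^{\rm in}$. Set
$$
y_i=\frac{t_{i-1}\bar p_{i-1}+h_ip_{i-1}}{t_i},\qquad g(t)=F(y_i)+\frac{\eta}{h_i}(x(t)-p_{i-1})\quad(t\in I_i),\qquad \bar p_i=\frac{t_{i-1}\bar p_{i-1}+h_ip_i}{t_i}.
$$

On each cell of the common refinement of the grids, $\sum_jg_j(t)=b+\eta'x(t)$, where $b\in\mathcal H$ and $\eta'>0$ are determined by the past. Thus $x(t)$ is constant on the cell and is computed from (7) by one resolvent of $\mathsf A$. The output of the phase is $x^{\rm out}=\int_0^1x(t)\,dt$.

**Lemma 2.** *Let Assumption 1 hold, let $\bar x=\bar x(\delta)$, and suppose that $\Delta=\mathbb E\|x^{\rm in}-\bar x\|^2<\infty$. Then*
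$$
\mathbb E\|x^{\rm out}-\bar x\|^2\le\tfrac1{16}\Delta+\tfrac32m\delta^2 .
$$

*Proof.* All variables are square integrable, by induction over the cells. For each level, let
$$
W_i=\int_{I_i}\langle g(t)-F(\bar x),x(t)-\bar x\rangle\,dt .
$$
We claim that
$$
\mathbb E\sum_{i=1}^nW_i\ge-\frac{\Delta}{16m}-\frac32\delta^2.\tag{8}
$$
On $I_i$, the integrand is a fixed convex quadratic function of $x(t)$. By Jensen's inequality, replacing $x(t)$ by $p_i$ gives a lower bound for $W_i$.

*Types (M) and (N).* We have $\hat F(z_i)+\eta(p_i-z_i)=\hat F(p_i)+\eta(z_{i+1}-z_i)$. Since $p_i$ is determined before the call at $p_i$, monotonicity gives $\mathbb E\langle\hat F(p_i)-F(\bar x),p_i-\bar x\rangle\ge0$. By (2),
$$
n\,\mathbb EW_i\ge\frac\eta2\,\mathbb E\Big[\|z_{i+1}-\bar x\|^2-\|z_i-\bar x\|^2+\|p_i-z_i\|^2-\|p_i-z_{i+1}\|^2\Big].
$$
Let $\varsigma=0$ for (M) and $\varsigma=L$ for (N). Then
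$$
\mathbb E\|p_i-z_{i+1}\|^2\le3\eta^{-2}\big(L^2\,\mathbb E\|p_i-z_i\|^2+2\varsigma^2\big).
$$
Since $\eta\ge2L$, summation gives $\mathbb E\sum_iW_i\ge-\eta\Delta/(2n)-3\varsigma^2/\eta$. This implies (8).

*Type (G).* Let $f\ge0$ be the convex function with $\nabla f=F-F(\bar x)$ and $f(\bar x)=0$. We have $\bar p_i-y_i=(h_i/t_i)(p_i-p_{i-1})$ and $Lh_i^2/t_i\le\eta$. The tangent of $f$ at $y_i$ lies below $f$ at $\bar p_{i-1}$ and at $\bar x$. The descent lemma at $y_i$ thus gives
$$
t_if(\bar p_i)\le t_{i-1}f(\bar p_{i-1})+h_i\langle\nabla f(y_i),p_i-\bar x\rangle+\frac\eta2\|p_i-p_{i-1}\|^2 .
$$
Consequently,
$$
\begin{aligned}W_i&\ge h_i\langle\nabla f(y_i),p_i-\bar x\rangle+\eta\langle p_i-p_{i-1},p_i-\bar x\rangle\\&\ge t_if(\bar p_i)-t_{i-1}f(\bar p_{i-1})+\frac\eta2\big(\|p_i-\bar x\|^2-\|p_{i-1}-\bar x\|^2\big).\end{aligned}
$$
Summing and using $\eta/2\le1/(16m)$ proves (8).

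Finally, (4), (7) and the monotonicity of $\mathsf A$ give
$$
\|x(t)-\bar x\|^2\le-\sum_j\langle g_j(t)-\beta_j\mathsf B_j(\bar x),x(t)-\bar x\rangle .
$$
Integrate, apply (8) at each level, and use Jensen's inequality for $x^{\rm out}$. ∎

The full scheme starts at $x^0=0$. Phase $l\ge1$ uses $\delta_l=2^{-l}/R$ and maps $x^{l-1}$ to $x^l$.

**Theorem 3.** *Under Assumption 1, for any assignment of types,*
$$
(\mathbb E\|x^l-z^*\|^2)^{1/2}\le6M\,2^{-l}.
$$
*For $0<\delta\le1/2$, root mean square accuracy $\delta$ is reached with at most $c\,\delta^{-\alpha_j}$ calls to $\mathsf B_j$ if $\alpha_j>0$, and at most $c\log(1/\delta)$ calls if $\alpha_j=0$, simultaneously for all $j$. The constant $c$ depends only on $\rho$ and $M$. The number of resolvents is at most the total number of calls.*

*Proof.* Let $e_l=(\mathbb E\|x^l-z^*\|^2)^{1/2}$. Lemma 2, Proposition 1 and $\sqrt{3m/2}\le R$ give
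$$
e_l\le\tfrac14(e_{l-1}+R\delta_l)+2R\delta_l\le\tfrac14e_{l-1}+3\cdot2^{-l}.
$$
Since $e_0\le M$, the first claim follows by induction. In phase $l$, level $j$ has $L=M\kappa^{m+1-j}\delta_l^{-2(\pi_j-1)}$ and makes at most $2n=O(\delta_l^{-\alpha_j})$ calls. Sum over $l\le\lceil\log_2(6M/\delta)\rceil$. ∎

### 3.2 Forward-backward-forward dynamics

With exact evaluations, one can instead use the dynamics of [1]. In phase $l$, take the weights belonging to $\delta_l$, and put $V=\operatorname{Id}+\sum_{j=1}^m\beta_j\mathsf B_j$, $L=1+M\sum_{j=1}^m\beta_j$ and $\lambda=1/(2L)$. Define
$$
p=(\operatorname{Id}+\lambda\beta_m\mathsf A)^{-1}(x-\lambda V(x)),\qquad T(x)=p+\lambda(V(x)-V(p)).
$$
Follow $\dot x=T(x)-x$ for a time $\lceil12L\rceil$, and then pass to the next phase.

**Proposition 4.** *Let Assumption 1 hold with $\rho_1\ge2$, and let $x(0)=0$. Then $\|x(t)-z^*\|\le c\,t^{-1/(2\pi_1-2)}$ for $t\ge1$, with $c$ depending only on $\rho$ and $M$. The same holds for the iteration $x_{t+1}=T(x_t)$.*

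*Proof.* Let $\bar x=\bar x(\delta_l)$. Since $x-T(x)\in\lambda(\beta_m\mathsf A+V)(p)$, strong monotonicity and (2) give
$$
\|T(x)-\bar x\|^2\le\|x-\bar x\|^2-\tfrac34\|x-p\|^2-2\lambda\|p-\bar x\|^2\le(1-\lambda/2)\|x-\bar x\|^2.
$$
In both continuous and discrete time, the distance to $\bar x$ therefore decays at least like $e^{-\lambda t/4}$. Each phase contracts it by $e^{-3/2}<1/4$. The recursion in Theorem 3 applies, and the error is $O(2^{-l})$ throughout phase $l$. This phase ends at time $O(2^{l(2\pi_1-2)})$. ∎

## 4 Lower bounds for all methods

Fix a level $j$. A *method* knows $\mathsf A$ and all $\mathsf B_i$ with $i\ne j$, and has a random seed. Its $n$-th query $y_n$ to $\mathsf B_j$ is a measurable function of the seed and the first $n-1$ answers. Its estimate $\hat z_n$ is a measurable function of the seed and the first $n$ answers. We impose no span or boundedness condition.

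**Theorem 5.** *Let $\mathcal H$ be separable and infinite-dimensional, $\rho_j\ge2$ and $M\ge5^{\max_i\rho_i}$. Fix a type for level $j$ and a method.*

*(a) For each $n\ge1$, there are an instance satisfying Assumption 1 and an oracle of that type such that, with probability at least $1/2$,*
$$
\|\hat z_n-z^*\|\ge\frac{n^{-1/\alpha_j}}{400}.
$$

*(b) For types (G) and (M), and each $\tau\in(0,1)$, there is one such instance for which, with probability at least $1-\tau$,*
$$
\|\hat z_n-z^*\|\ge c\,\frac{n^{-1/\alpha_j}}{\log^2n}\qquad\text{for all }n\ge2,
$$
*where $c>0$ depends only on $\rho$.*

*In these instances, $\mathsf A=0$ and each $\mathsf B_i$ with $i\neq j$ is constant. The operator $\mathsf B_j$ is cocoercive, and for types (G) and (N) it is the gradient of a convex function.*

Taking $\mathsf B_i=0$ for $i<j$ gives $\mathcal C_{j-1}=\mathcal H$. It therefore suffices to treat $j=1$. Write $\pi=\pi_1\ge2$ and $\alpha=\alpha_1\ge1$.

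### 4.1 From blocks to a hierarchy

For integers $k\ge1$, put
$$
\gamma_{i,k}=4^{-k\pi_{i+1}}\quad(1\le i\le m),\qquad\omega_k=2^{-k\pi}.
$$
Thus $\gamma_{m,k}=4^{-k}$, $\gamma_{i,k}=\gamma_{i+1,k}^{\rho_{i+1}}$ and $\omega_k^2=\gamma_{1,k}^{\rho_1}$. When $k$ is fixed, write $\gamma=\gamma_{1,k}$, $\omega=\omega_k$ and $w=\omega/\gamma$. Since $\rho_1\ge2$, we have $w\le1$.

**Definition 1.** A *block of scale $k$ and mass $\mu$* consists of a closed convex set $X\subset\ell^2$, a point $x^*\in X$, a convex function $h:\ell^2\to\mathbb R$, and an operator $F$ on $\ell^2\times\mathbb R$, with the following properties.

- **(B1)** $h(x^*)=0$, $h\le1$ on $X$, and $\omega h$ is $1$-Lipschitz.
- **(B2)** $\|x^*\|^2\le\mu$, and $\langle x^*,x^*-x\rangle\le\mu\,h(x)_+$ for all $x$.
- **(B3)** $F$ is $\frac14$-cocoercive and vanishes on $E=\{(x,s):h(x)\le s/\gamma\}$. Moreover, for all $(x,s)$ and all $c\in E$,
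$$
\langle F(x,s),(x,s)-c\rangle\ge\tfrac12\phi(x,s)^2,\qquad\text{where }\ \phi(x,s)=\omega\min\{1,(h(x)-s/\gamma)_+\}.
$$

Take one block for each $k$ in a nonempty set $S$ of scales, and assume that
$$
\sum_{k\in S}4^k\mu_k\le1.\tag{9}
$$
Identify $\mathcal H$ with $\big(\bigoplus_{k\in S}(\ell^2\times\mathbb R)\big)\oplus\mathbb R^m$. Write its points as $z=((x_k,s_k)_k,u)$, and let $\mathbf f_i$ be the unit vector of the coordinate $u_i$. Define the closed convex set
$$
\mathcal K=\Big\{z:\ u\ge0,\quad x_k\in X_k,\quad0\le\frac{s_k}{\gamma_{1,k}}\le\min\Big\{1,\sum_{i=1}^m\frac{u_i}{\gamma_{i,k}}\Big\}\ \ \forall k\in S\Big\},
$$
and the data
$$
\mathsf A=0,\qquad\mathsf B_1(z)=z-\Pi_{\mathcal K}(z)+\big((F_k(x_k,s_k))_k,0\big),\qquad\mathsf B_{i+1}\equiv\mathbf f_i\quad(1\le i<m).\tag{10}
$$
We select the solution nearest to $-\mathbf f_m$. A fixed translation turns this into least-norm selection.

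**Lemma 6.** *Under (9), the selected solution is $z^*=((x_k^*,0)_k,0)$, and the translated instance satisfies Assumption 1. The operator $\mathsf B_1$ is $\frac15$-cocoercive, and it is a convex gradient if every $F_k$ is.*

*Proof.* By (B2) and (9), $\|z^*\|\le1/2$. Each $F_k$ is $4$-Lipschitz and vanishes at $(x_k^*,0)$, so $\mathsf B_1$ is well defined. As the sum of a $1$-cocoercive and a $\frac14$-cocoercive operator, it is $\frac15$-cocoercive. If $F_k=\nabla\psi_k$ with $\min\psi_k=0$, then $\mathsf B_1$ is the gradient of $\frac12\operatorname{dist}(\cdot,\mathcal K)^2+\sum_k\psi_k$.

*Step 1: the first level.* Let $\mathcal C=\{z\in\mathcal K:(x_k,s_k)\in E_k\ \forall k\}$. This closed convex set contains $z^*$, and $\mathsf B_1$ vanishes on it. Fix $z\in\mathcal H$ and $c\in\mathcal C$. Put $\tilde z=\Pi_{\mathcal K}(z)$ and $\Gamma=\langle\mathsf B_1(z),z-c\rangle$. Each $\phi_k$ is $\sqrt2$-Lipschitz, so (B3) gives
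$$
\Gamma\ge\|z-\tilde z\|^2+\frac12\sum_k\phi_k(x_k,s_k)^2\ge\frac14\sum_k\phi_k(\tilde x_k,\tilde s_k)^2.\tag{11}
$$
Let $d_k=(\gamma_{1,k}h_k(\tilde x_k)-\tilde s_k)_+$ and $d^2=\sum_kd_k^2$. By (B1), $d_k\le\tilde s_k+d_k\le\gamma_{1,k}$. Hence $\phi_k(\tilde x_k,\tilde s_k)^2=\gamma_{1,k}^{\rho_1-2}d_k^2$. Adding $d_k$ to each $\tilde s_k$, and $d$ to $\tilde u_1$, produces a point of $\mathcal C$. Therefore
$$
\operatorname{dist}(z,\mathcal C)\le\|z-\tilde z\|+\sqrt2\,d .
$$
Since $\gamma_{1,k+1}\le\gamma_{1,k}/4$, the indices with $\gamma_{1,k}\le d/2$ contribute at most $d^2/2$ to $\sum_kd_k^2$. Keeping only the other indices in (11) gives $\Gamma\ge\frac12(d/2)^{\rho_1}$. It follows that
$$
\operatorname{dist}(z,\mathcal C)\le\Gamma^{1/2}+4\Gamma^{1/\rho_1}.
$$
In particular $\mathcal C_1=\mathcal C$. For $z\in U$, the distance is at most $1$, so $\Gamma\ge(\operatorname{dist}(z,\mathcal C)/5)^{\rho_1}$. The choice $c=\Pi_{\mathcal C}(z)$ proves Assumption 1(iii) at level $1$.

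*Step 2: the other levels.* For $1\le i<m$, induction gives
$$
\mathcal C_{i+1}=\operatorname{argmin}_{\mathcal C_i}u_i=\{z\in\mathcal C:u_1=\dots=u_i=0\}.
$$
Let $z\in\mathcal C_i\cap U$, so that $u_i\le1$. Replace $u_i$ by $0$, and add $t=u_i^{1/\rho_{i+1}}$ to $u_{i+1}$. For every $k$,
$$
t/\gamma_{i+1,k}=(u_i/\gamma_{i,k})^{1/\rho_{i+1}}\ge\min\{1,u_i/\gamma_{i,k}\}.
$$
The new point therefore lies in $\mathcal C_{i+1}$, and $\operatorname{dist}(z,\mathcal C_{i+1})\le2t$. For $v\in\Phi_{i+1}(z)$ and $c=\Pi_{\mathcal C_{i+1}}(z)$, we get
$$
\langle v,z-c\rangle\ge u_i\ge\big(\operatorname{dist}(z,\mathcal C_{i+1})/2\big)^{\rho_{i+1}} .
$$
This proves Assumption 1(iii) at level $i+1$.

*Step 3: the selected point.* For $z\in\mathcal C_m$, we have $h_k(x_k)_+\le s_k/\gamma_{1,k}\le4^ku_m$. By (B2) and (9),
$$
\langle z^*+\mathbf f_m,z-z^*\rangle=u_m-\sum_k\langle x_k^*,x_k^*-x_k\rangle\ge u_m\Big(1-\sum_k4^k\mu_k\Big)\ge0.
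$$
Thus $z^*=\Pi_{\mathcal C_m}(-\mathbf f_m)$. Assumptions 1(i) and (ii) hold because $M\ge25$ and $\mathsf A=0$. ∎

**Remark 3.** The penalty can also be made coercive, as required in [1]. Add to $\mathsf B_1$ the known operator $\operatorname{Id}-\Pi_{\mathbb B}$, where $\mathbb B$ is the ball of radius $2$ around $0$. This intersects each $\mathcal C_i$ with $\mathbb B$, and changes neither the operators nor the distances on $U$.

### 4.2 Exact oracles

Fix a scale, an integer $N\ge1$, and distinct indices $q_1,\dots,q_N$. Let $(\mathbf e_q)$ be the standard basis of $\ell^2$, and write $\xi_i=\langle x,\mathbf e_{q_i}\rangle$. Given an amplitude $a>0$, set
$$
\theta=\frac a{2N},\qquad b_i=a-i\theta\in[a/2,a),\qquad x^*=\sum_{i=1}^Nb_i\mathbf e_{q_i},\qquad\mu=2Na^2.
$$

**The cocoercive block.** Take $a=\omega$, let $X$ be the nonnegative cone $\ell^2_+$, and let $h(x)=\max_i(b_i-\xi_i)/a$. The operator records the increments of a running maximum:
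$$
v_i=b_i-\xi_i-ws,\qquad r_0=0,\quad r_i=\max\{r_{i-1},v_i\},\qquad\lambda_i=r_i-r_{i-1},
$$
$$
F(x,s)=-\Big(\sum_i\lambda_i\mathbf e_{q_i},\ w\sum_i\lambda_i\Big).
$$

**The gradient block.** Take $a=\omega\sqrt N$, $\xi_0=a$ and $v_i=\xi_{i-1}-\xi_i-\theta$. Define
$$
X=\{x\in\ell^2_+:\xi_i\le\xi_{i-1}+\theta,\ 1\le i\le N\},\qquad h(x)=\frac1{2a}\sum_i(v_i)_+,
$$
$$
G=\Big\{(v,t)\in\mathbb R^N\times\mathbb R:N^{-1/2}\sum_i(v_i)_+\le t\Big\},\qquad\psi(x,s)=\tfrac12\operatorname{dist}\big((v,2ws),G\big)^2,
$$
and let $F=\nabla\psi$.

The *$n$-th truncation* of either block deletes all terms and constraints with index $i>n$, and keeps $a$, $\theta$ and the factor $N^{-1/2}$. It depends only on $q_1,\dots,q_n$.

**Lemma 7.** *Both constructions are blocks of mass $\mu$. If $1\le n\le N$ and $|\xi_i|\le\theta/2$ for all $i\ge n$, then the $n$-th truncation leaves $F(x,s)$ and $\Pi_X(x)$ unchanged.*

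*Proof. Cocoercive block.* Property (B1) is immediate, and $b_i-\xi_i\le a\,h(x)_+$ gives (B2). We have $\lambda_i\ge0$, $v_i\le r_i$ and $\lambda_i(v_i-r_i)=0$. Write $\Delta$ for the difference of a quantity at two points. These relations imply $\Delta\lambda_i\,\Delta v_i\ge\Delta\lambda_i\,\Delta r_i$. Hence
$$
\langle\Delta F,\Delta(x,s)\rangle=\sum_i\Delta\lambda_i\,\Delta v_i\ge\sum_i\Delta\lambda_i\,\Delta r_i=\frac12\sum_i(\Delta\lambda_i)^2+\frac12(\Delta r_N)^2\ge\frac12\|\Delta F\|^2 .
$$
Since $r_N=\sum_i\lambda_i=\omega(h(x)-s/\gamma)_+$, this proves (B3). Under the smallness condition, $v_i\le v_n$ for $i>n$, so these $\lambda_i$ vanish.

*Gradient block.* All $v_i$ vanish at $x^*\in X$. On $X$, we have $(v_i)_+\le v_i+2\theta$, so $2a\,h(x)\le a-\xi_N+N\theta\le2a$. The map $x\mapsto v$ is $2$-Lipschitz, and $\omega h=\frac12N^{-1/2}\sum_i(v_i)_+$. This proves (B1). Property (B2) follows from $b_i-\xi_i=\sum_{l\le i}v_l\le2a\,h(x)$.

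The function $\psi$ is convex, has a $4$-Lipschitz gradient, and vanishes on $E$. The function $(v,t)\mapsto N^{-1/2}\sum_i(v_i)_+-t$ is $\sqrt2$-Lipschitz, so $\psi\ge\omega^2(h(x)-s/\gamma)_+^2$. Fact 2 and the gradient inequality give (B3).

Under the smallness condition, $v_i\le0$ for $i>n$. Projection onto the truncated set $G$, which is larger, leaves these entries unchanged and therefore lands in $G$. Likewise, projection onto the truncated set $X$ is nonnegative and has entries $(\xi_i)_+\le\theta/2$ for $i>n$, so it lands in $X$. Both projections are thus unchanged. ∎

**Lemma 8.** *Suppose that all blocks are of one of these two kinds, with lengths $N_k$, and that (9) holds. For any method and $\tau\in(0,1)$, the indices $q_{k,i}$ can be chosen so that, with probability at least $1-\tau$,*
$$
\|\hat z_n-z^*\|^2\ge\mu_k/64\qquad\text{for all }k\in S\text{ and }n\le N_k/2.
$$

*Proof.* Let $\mathsf B^{(n)}$ be the first operator in (10), built from the $n$-th truncations. Blocks with $N_k\le n$ are left intact. This operator is well defined and Lipschitz, as in Lemma 6. Consider an auxiliary run of the method in which the $n$-th query is answered by $\mathsf B^{(n)}$.

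We choose the indices in rounds $n=1,2,\dots$ Before round $n$, all $q_{k,i}$ with $i<n$ are fixed. This determines the auxiliary random vectors $y_1,\dots,y_n,\hat z_0,\dots,\hat z_{n-1}$. The $q$-th coordinates of their $x_k$-components tend to zero almost surely as $q\to\infty$. For each $k$ with $N_k\ge n$, choose a new index $q_{k,n}$ at which all these coordinates have modulus at most $\theta_k/2$, except with probability $\tau2^{-k-n}$.

With probability at least $1-\tau$, no exception occurs in any round. The projector $\Pi_{\mathcal K}$ acts on $x_k$ by $\Pi_{X_k}$, and its action on $(s,u)$ does not involve the indices. On this event, Lemma 7 therefore gives $\mathsf B_1(y_n)=\mathsf B^{(n)}(y_n)$ for all $n$. By induction, the true run equals the auxiliary run.

Let $a_k$ be the amplitude of block $k$. At each index $q_{k,i}$ with $i>n$, the estimate $\hat z_n$ has an entry at most $\theta_k/2\le a_k/4$, while $z^*$ has an entry at least $a_k/2$. Hence $\|\hat z_n-z^*\|^2\ge(N_k-n)a_k^2/16\ge\mu_k/64$. ∎

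*Proof of Theorem 5 for types (G) and (M).* Let $\sigma=1$ for cocoercive blocks and $\sigma=2$ for gradient blocks. Then $\sigma\alpha=2\pi-2$, and
$$
4^k\mu_k=2\,(N_k2^{-k\alpha})^\sigma .
$$

(a) Let $k$ be the least integer with $2^{k\alpha}\ge8n$. Since $\alpha\ge1$,
$$
2^{-k}\ge n^{-1/\alpha}/16.\tag{12}
$$
Take $S=\{k\}$ and $N_k=\lfloor2^{k\alpha}/2\rfloor\ge2^{k\alpha}/4\ge2n$. Then $1/8\le4^k\mu_k\le1$. Lemmas 6 and 8 give an error of at least $2^{-k}/\sqrt{512}\ge n^{-1/\alpha}/400$ with probability at least $1/2$.

(b) Take $N_k=\lfloor2^{k\alpha}k^{-2/\sigma}/4\rfloor$ and $S=\{k:N_k\ge1\}$. On $S$, we have $k^{-2}/32\le4^k\mu_k\le k^{-2}/2$, so (9) holds. For $n\ge2$, let $k$ be least with $N_k\ge2n$. Minimality gives $2^{k\alpha}=O(nk^{2/\sigma})$, and hence $k=O(\log n)$. By Lemma 8, the error is at least a constant times $2^{-k}/k$, and so at least a constant times
$$
n^{-1/\alpha}\,k^{-1-1/(\pi-1)}\ge n^{-1/\alpha}\,k^{-2}.
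$$
All constants depend only on $\rho$. ∎

### 4.3 Noisy oracles

*Proof of Theorem 5 for type (N).* Here $\alpha=4\pi-2$. Again let $k$ be least with $2^{k\alpha}\ge8n$, so that (12) holds, and take $S=\{k\}$. Put $N=\lfloor2^{k\alpha}\rfloor$ and $a=\omega^2$. Then $N\ge2n$, and $N\ge\omega^{-2}$ because $\pi\ge2$. Define
$$
X=\ell^2_+,\qquad x^*=a\sum_{i=1}^N\mathbf e_{q_i},\qquad\mu=Na^2,\qquad h(x)=1-\frac1{Na}\sum_i\xi_i,
$$
$$
P(x,s)=\min\{1,(h(x)-s/\gamma)_+\},\qquad F(x,s)=-P(x,s)\Big(\frac1N\sum_i\mathbf e_{q_i},\ \frac{\omega^2}\gamma\Big).
$$
The Lipschitz constant of $\omega h$ is $1/(\omega\sqrt N)\le1$, and $\langle x^*,x^*-x\rangle=\mu h(x)$. Thus (B1) and (B2) hold.

The operator $F$ is the gradient of the convex function $\omega^2H(h(x)-s/\gamma)$, where $H'(t)=\min\{1,t_+\}$. It is $2$-Lipschitz and vanishes on $E$, and $\langle F(x,s),(x,s)-c\rangle\ge\omega^2P(x,s)^2$ for $c\in E$. This gives (B3). Since $1/2\le4^k\mu\le1$, Lemma 6 applies.

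The oracle evaluates (10) with $F$ replaced by
$$
-\chi\,(\mathbf e_{q_I},\ \omega^2/\gamma).
$$
Here $I$ is uniform on $\{1,\dots,N\}$ and $\chi$ is Bernoulli with mean $P(x,s)$, drawn independently given the past. This oracle is unbiased and has variance at most $2\le M^2$.

Draw the indices $q_i$ independently and uniformly from $N$ disjoint sets of size $Q$. Condition on the seed, on the draws $I_1,\dots,I_n$, and on $q_{I_1},\dots,q_{I_n}$. At least $N/2$ indices have not been drawn, and they remain independent and uniform. The set $\mathcal K$ does not depend on the indices. So the $x$-component of $\hat z_n$ is one of at most $2^n$ fixed vectors, one for each value of $(\chi_1,\dots,\chi_n)$.

A candidate of norm greater than $2a\sqrt N$ has distance at least $a\sqrt N$ from $x^*$. Every other candidate has at most $16N$ entries that are at least $a/2$. The probability that an undrawn index hits one of these entries is at most $16N2^n/Q$, which is below $1/2$ for large $Q$. If there is no hit, then
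$$
\|\hat z_n-z^*\|^2\ge Na^2/8\ge4^{-k}/16.
$$
By averaging, this inequality holds with probability at least $1/2$ for some fixed choice of indices. Now apply (12). ∎

## 5 Applications

### 5.1 Total cost and the role of inertia

**Corollary 9.** *Let $\mathcal H$ be separable and infinite-dimensional, $\rho_1\ge2$ and $M\ge5^{\max_i\rho_i}$, and let all oracles be exact. Under Assumption 1, the optimal worst-case total number of calls for accuracy $\delta\to0$ is*

- *$\Theta(\delta^{-(\rho_1\cdots\rho_m-1)})$ if $\mathsf B_1$ ranges over convex gradients;*
- *$\Theta(\delta^{-2(\rho_1\cdots\rho_m-1)})$ if $\mathsf B_1$ ranges over monotone operators, or over cocoercive ones.*

*This holds whether the other operators are of type (G) or (M).*

*Proof.* For $j\ge2$, we have $\alpha_1\ge2\pi_2-1>\alpha_j$. Apply Theorems 3 and 5(a). ∎

In particular, $m$ linear error bounds give the exponents $2^m-1$ and $2^{m+1}-2$.

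Consider (P) with $\rho_1=\rho_2=2$. Proposition 4 gives the rate $t^{-1/6}$ with staircase parameters $\varepsilon(t)\asymp t^{-1/3}$ and $\beta(t)\asymp t^{2/3}$. These lie outside the ranges $r+s<1/2$ and $r+s<1/3$ considered in [1] for $\varepsilon\asymp t^{-r}$ and $\beta\asymp t^s$. Over the class of cocoercive penalties, no inertial or other method based on evaluations of $\mathsf B$ improves the worst-case rate $n^{-1/6}$. For gradient penalties, the optimal rate is $n^{-1/3}$, and it is attained even when $\mathsf D$ is skew.

### 5.2 Semialgebraic problems

Let $\mathcal H$ be finite-dimensional, let the data be semialgebraic, and suppose that $0\in\operatorname{int}(\operatorname{dom}\mathsf A-\mathcal C_{m-1})$. The set $\{(x,v)\in\operatorname{gr}\Phi_j:x\in U,\ \|v\|\le1\}$ is compact and semialgebraic. On it, $\operatorname{dist}(x,\mathcal C_j)$ vanishes wherever $\|v\|$ does. By the Łojasiewicz inequality [21, Corollary 2.6.7], some power of the first function is bounded by a multiple of the second. For $\|v\|>1$, the error bound is trivial.

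Together with Remark 1, this shows that Assumption 1 holds for some $\rho$ and $M$, so Theorem 3 gives a polynomial rate towards $z^*$. An example is the total variation deblurring model of [1], provided that some least-squares solution lies in the open box of pixel values. Theorem 5 makes no claim about such particular problems.

## 6 Conclusion

Under Hölder error bounds, the orders of successive levels multiply, and the product determines the cost of least-norm selection. A Tikhonov–penalty scheme attains the optimal dimension-free count simultaneously at every level with $\rho_j\ge2$. At those levels, a gradient structure halves the exponent, cocoercivity alone does not reduce it, and noise removes the advantage of gradients. We have not determined the separate cost of an outer level with $\rho_j<2$, the cost in a fixed finite dimension, or the rates attainable without knowing $\rho$ and $M$.
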